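# The p-Values of Disjoint Communities Are Positively Associated

Claude

*Autonomous unpublished manuscript*

**Abstract**—Significance-based community detection attaches a $p$-value to each candidate community, most often under the configuration model. These $p$-values come from the same random graph, yet they are usually analysed one at a time. We prove that, for every degree sequence, the internal edge counts of disjoint communities are positively associated: any two increasing functions of them have nonnegative covariance. This holds for undirected and directed graphs, and it persists when assortative communities are planted. Consequently, every monotone way of combining community $p$-values has monotone power. The directed case says that the diagonal of a random contingency table with fixed margins, drawn under independence, is associated. It extends the Fishburn–Doyle–Shepp theorem on fixed points of random permutations from unit margins to arbitrary margins, and it gives a short proof of that theorem, which Kahn asked for. Exact examples show that association can fail for overlapping communities, for disassortative planting, and for uniformly chosen multigraphs or simple graphs.

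## 1 Introduction

A community in a network is a set of nodes with unusually many internal edges. To decide what is unusual, one compares the network with a random graph. The standard choice is the configuration model, which keeps all degrees and pairs the half-edges uniformly at random.

He, Liang, Chen, Zhao and Liu [1] use this model to evaluate a single community directly. Suppose that the graph has $m$ edges and that a community $S$ has total degree $D_S$ and $k$ internal edges. Its $p$-value is the probability that the random graph has at least $k$ edges inside $S$, and they bound it by

$$\binom{D_S}{2k}\binom{m}{k}\Big/\binom{2m}{2k}. \tag{1}$$

They contrast this approach with methods that evaluate a whole partition.

In practice several communities are evaluated in one network, and often the partition is evaluated too. It is therefore natural to ask how these verdicts are related. *Can one piece of evidence for community structure ever make another piece less likely?*

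Two effects compete. An edge inside one community removes half-edges that could have gone to the others, which makes the others denser. On the other hand, once the number of edges inside a union of communities is known, its parts compete for those edges. A partition score and a family of single-community tests depend on the same counts, so both effects are present.

In this paper, we show that the answer is no for disjoint communities. If $X=(X_1,\dots,X_r)$ lists their internal edge counts, then

$$\operatorname{Cov}\big(f(X),g(X)\big)\ge 0 \tag{2}$$

for all coordinatewise nondecreasing $f$ and $g$. There is no condition on the degrees or on the number and sizes of the communities.

Our contributions are the following.

- We prove (2) for the undirected and directed configuration models (Theorem 1). To our knowledge, the only previous theorem of this kind is that of Fishburn, Doyle and Shepp [2], which is the directed case in which each community has in-degree and out-degree one.
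- We extend (2) to models with planted communities (Theorem 2), and derive monotone power and product bounds for all monotone significance tests (Corollary 1).
- We give examples that delimit the result, and we determine exactly which pairs of communities are associated for every degree sequence (Theorem 3).

Section 2 reviews earlier work. Section 3 proves the inequality and its consequences. Section 4 gives the examples, and Section 5 concludes.

## 2 Related Work

Earlier work falls into two groups: significance measures for communities, and correlation inequalities.

### 2.1 Significance under the Configuration Model

#### 2.1.1 Methods for a single community

OSLOM [3] and ESSC [4] assess a community through the connections of individual nodes, whereas [1] uses its internal edge count. We study the joint law of these counts.

#### 2.1.2 Methods for several communities

Radicchi, Lancichinetti and Ramasco [5] write down the joint distribution of the edge counts within and between communities and use it to study modularity. Signorelli and Cutillo [6] validate a partition by combining enrichment $p$-values. We are not aware of an association inequality in this literature.

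### 2.2 Correlation Inequalities

#### 2.2.1 General criteria

A random vector satisfying (2) is called *associated* [7]. Independent variables are associated, by Harris's inequality [8]. The FKG inequality [9] states that a law $\mu$ on a finite product of chains is associated if

$$\mu(x)\mu(y)\le\mu(x\vee y)\,\mu(x\wedge y)\quad\text{for all }x,y. \tag{3}$$

Community counts violate (3). Among three communities of total degree 2, exactly one can contain an edge, but exactly two cannot.

#### 2.2.2 Random permutations

The closest earlier result is that of Fishburn, Doyle and Shepp [2]. Proving a conjecture of Joag-Dev and Goel, they showed that the fixed-point indicators of a uniform permutation are associated. Their proof is a long case analysis that moves probability mass until the FKG or Ahlswede–Daykin inequality applies. Burton and Dabrowski [10] gave an easy proof of the weaker statement in which $f$ and $g$ depend on disjoint sets of coordinates. Kahn [11] showed that the indicators cannot in general be written as increasing functions of finitely many independent bits, and he asked for a more enlightening proof of the theorem in [2].

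Johnson, Leader and Long [12] proved association of uniform permutations for the strong Bruhat order. That order is a different one, and fixed-point indicators are generally not monotone in it.

#### 2.2.3 Tools

Exchanging the partners of two half-edges is a standard coupling; see [13] for a recent use with multiset permutations. Conditioning and inducting goes back to [8] and is also used in [12]. There the conditional means are monotone along a chain, which is not so in our setting. A balancing inequality similar to our Lemma 4 is used for permutations in [14]. The marking in Section 3.7 follows the Edwards–Sokal construction [15], and the use of association to prove unbiasedness of tests appears in [16].

## 3 Methods

### 3.1 Problem statement

Fix a degree sequence with $m$ edges and pairwise disjoint node sets $S_1,\dots,S_r$. The sets may depend on the degrees, but not on the random edges. Let $X_j$ be the number of edges of the configuration model inside $S_j$, counting loops and multiple edges. All pairings of the labelled half-edges are equally likely, as in [1, Section 3.4]. In the directed model, outgoing half-edges are paired uniformly with incoming ones.

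A function on $\mathbb Z^r$ is *increasing* if it is nondecreasing in each coordinate. We write $e_j$ for the $j$th unit vector. Our goal is (2) for all increasing $f,g$. We may assume that the sets cover all nodes, because the remaining nodes can be added as one more community that $f$ and $g$ ignore.

### 3.2 The configuration model as a coloured matching

We treat the two models together. An *instance* consists of two sets $A$ and $B$ of half-edges.

- In the undirected case, $A=B$ is the set of all $D=2m$ half-edges.
- In the directed case, $A$ and $B$ are the disjoint sets of outgoing and incoming half-edges, each of size $m$.

The *colour* $\kappa(a)$ of a half-edge is the index of its community. An ordered pair $(a,b)\in A\times B$ is *admissible* if $a\ne b$. Let $\sigma$ be a uniform perfect matching made of admissible pairs. We write $\sigma(a)$ for the partner of $a$ and $\kappa\sigma(a)$ for the colour of that partner. A pair is *internal* if its two colours agree, and *external* otherwise. Thus $X_j=X_j(\sigma)$ counts the internal pairs of colour $j$.

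For $a,a'\in A$, let $\sigma^{aa'}$ be the matching obtained by interchanging $a$ and $a'$. This operation is a bijection on matchings.

In the directed case, the numbers of pairs of each colour type form a contingency table. It has the multiple hypergeometric law used in Fisher's exact test, and $X$ is its diagonal. Every choice of margins arises in this way.

### 3.3 Reduction to a single edge

For an admissible pair, put

$$F(a,b)=\mathbb E[f(X)\mid\sigma(a)=b]-\mathbb Ef(X),$$

and define $\tilde F$ from $g$ in the same way. These functions depend only on the colours of $a$ and $b$, and they are symmetric in the undirected case. Here and below, sums run over admissible pairs only. Since the partner of a given half-edge is uniform,

$$\sum_bF(a,b)=0\ \text{ for every }a,\qquad \sum_aF(a,b)=0\ \text{ for every }b. \tag{4}$$

Write $\langle F,\tilde F\rangle=\sum_{a,b}F(a,b)\tilde F(a,b)$.

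**Lemma 1.** *If $\langle F,\tilde F\rangle\ge0$ for all instances and all increasing $f,g$, then $X$ is associated in every instance.*

*Proof.* We use induction on $m$; the case $m\le1$ is trivial. Choose $a\in A$ uniformly and independently of $\sigma$. Then $\xi=(a,\sigma(a))$ is a uniform admissible pair, so

$$\operatorname{Cov}(f,g)=\mathbb E\operatorname{Cov}(f,g\mid\xi)+\frac{\langle F,\tilde F\rangle}{\#\{\text{admissible pairs}\}}.$$

Given $\xi$, the other pairs form a uniform matching of a smaller instance, and $X$ is its count vector plus a constant vector. Hence the first term is nonnegative by induction. ∎

If $A$ or $B$ contains only one colour, then $X$ is constant and $F=0$. From now on we assume that each contains at least two colours.

### 3.4 The sign pattern

The products $F(a,b)\tilde F(a,b)$ can have either sign. The main idea is to shift $F$ by a function of $b$, and later $\tilde F$ by a function of $a$, so that the signs agree. Define

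$$u(b)=\max\{F(a,b):\kappa(a)\ne\kappa(b)\},\qquad P(a,b)=u(b)-F(a,b).$$

Then $P\ge0$ on external pairs. We will show that $P\le0$ on internal pairs. To control the cost of the shift, we will also compare the positive and negative parts of each row of $P$.

Fix $a'\in A$, of colour $j$. Let $n_j$ be the number of half-edges of colour $j$ in $B\setminus\{a'\}$. If $n_j\ge1$, fix one of them, $b'$. Put

$$R_j=\sum_{b:\,\kappa(b)\ne j}P(a',b)\ge0,\qquad \Delta_j=-P(a',b'),$$

with $\Delta_j=0$ when $n_j=0$. Then

$$\sum_bP(a',b)=R_j-n_j\Delta_j. \tag{5}$$

For each colour $k\ne j$ present in $B$, choose $a_k\in A$ attaining the maximum that defines $u(b)$ for $b$ of colour $k$. Let $\ell_k=\kappa(a_k)$, so that $\ell_k\ne k$. Let $\mathcal K$ be the set of those $k$ for which $\ell_k\ne j$.

When $n_j\ge1$, we use the following further notation.

- $\tau$ is a uniform matching of the half-edges other than $a'$ and $b'$, and $Y=X(\tau)$.
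- $c\in A$ attains the maximum that defines $u(b')$. Its colour is $i\neq j$.
- $Y^c$ is the count vector of $\tau$ with the pair containing $c$ deleted. It equals $Y-e_i$ if that pair is internal, and $Y$ otherwise.
- $\delta(y)=f(y+e_j)-f(y)\ge0$.
- $h_k(y)=\Pr(\kappa\tau(a_k)=k\mid Y=y)$ and $h=\sum_{k\in\mathcal K}h_k$.

Finally, let

$$w=\mathbf 1\{\kappa\tau(c)\ne j\}\,\big(f(Y+e_j)-f(Y^c)\big).$$

Since $Y^c\le Y$ and $f$ is increasing,

$$w\ge\mathbf 1\{\kappa\tau(c)\ne j\}\max\{\delta(Y),\delta(Y^c)\}. \tag{6}$$

**Lemma 2.** *If $n_j=0$, then $R_j=0$. If $n_j\ge1$, then*

$$\Delta_j=\mathbb Ew\ge0\qquad\text{and}\qquad R_j\le n_j\,\mathbb E[\delta(Y)h(Y)].$$

*Proof.* Let $b$ have colour $k\ne j$. If $k\notin\mathcal K$, then $a_k$ and $a'$ have the same colour, so $P(a',b)=0$.

If $k\in\mathcal K$, then $a=a_k$, $a'$ and $b$ have three different colours, and

$$P(a',b)=\mathbb E\big[f(X(\sigma))-f(X(\sigma^{aa'}))\mid\sigma(a)=b\big].$$

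Put $d=\sigma(a')$. The interchange replaces the pairs $ab,a'd$ by $a'b,ad$, and both $ab$ and $a'b$ are external. If $\kappa(d)\ne j$, no internal pair is lost, so the difference inside the expectation is at most $0$. This proves $R_j=0$ when $n_j=0$.

If $\kappa(d)=j$, the difference equals $\delta(X(\sigma)-e_j)$. The $n_j$ possible choices of $d$ contribute equally. Moreover,

$$\Pr(\sigma(a')=b'\mid\sigma(a)=b)=\Pr(\tau(a)=b),$$

since both sides equal $1/(D-3)$ in the undirected case and $1/(m-1)$ in the directed case. Therefore

$$P(a',b)\le n_j\,\mathbb E\big[\delta(Y)\mathbf 1\{\tau(a_k)=b\}\big].$$

Summing over $b$ gives the bound on $R_j$.

Next, $\Delta_j=F(a',b')-F(c,b')$. Let $\sigma$ be $\tau$ together with the pair $a'b'$, so that $X(\sigma)=Y+e_j$. Then $\sigma^{ca'}$ is uniform among the matchings containing $cb'$. Its count vector is $Y+e_j$ if $\kappa\tau(c)=j$, and $Y^c$ otherwise. Hence $\Delta_j=\mathbb Ew$. ∎

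### 3.5 The bound on the row sums

We keep the notation above and assume $n_j\ge1$. Our aim is to bound $R_j$ by a small constant times $n_j\Delta_j$.

#### 3.5.1 Open half-edges

Call a half-edge *open* if it lies in an external pair of $\tau$. Call a colour open if some open half-edge of $A$ has that colour. The vector $Y$ determines the number of open half-edges of each colour in $A$ and in $B$. Given the internal pairs, the open half-edges are matched uniformly subject to forming no internal pair.

Given $Y=y$, let $\rho_y(\ell,k)$ be the probability that a specified open half-edge of $A$ with colour $\ell$ has a partner of colour $k$. Put

$$\pi_y(\ell)=1-\rho_y(\ell,j),\qquad \gamma_y=\Pr(\kappa\tau(c)\notin\{i,j\}\mid Y=y).$$

If $\ell_k$ is not open, then $h_k(y)=0$. Otherwise,

$$h_k(y)=\Pr(a_k\text{ is open}\mid Y=y)\,\rho_y(\ell_k,k)\le\rho_y(\ell_k,k)\le\pi_y(\ell_k). \tag{7}$$

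If $\ell_k=i$, then $a_k$ can be replaced by $c$ in the definition of $h_k$, and $k\notin\{i,j\}$. Thus

$$\sum_{k\in\mathcal K:\ \ell_k=i}h_k(y)\le\gamma_y. \tag{8}$$

Now condition on all coordinates of $Y$ except $Y_i$, and write $\mathbb E'$ for the conditional expectation. This fixes the set $O$ of open colours outside $\{i,j\}$, as well as the number of open half-edges of each of these colours.

**Lemma 3.** *We have $\mathbb E'[\delta(Y)\gamma_Y]\le\mathbb E'w$. For each $\ell\in O$, we also have*

$$\mathbb E'\big[\delta(Y)\max\{\gamma_Y,\pi_Y(\ell)\}\big]\le\mathbb E'w. \tag{9}$$

*Proof.* The first statement follows from (6).

For the second, mark a uniformly chosen open half-edge $z\in A$ of colour $\ell$. The number of choices is fixed, so all possible pairs $(\tau,z)$ are equally likely. Let $\mathcal Y=\{y:\pi_y(\ell)\ge\gamma_y\}$. The left side of (9) is the sum of the expectations of $\delta(Y)$ over the three events

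$$\begin{aligned}
\mathcal E_1&=\{Y\notin\mathcal Y,\ \kappa\tau(c)\notin\{i,j\}\},\\
\mathcal E_2&=\{Y\in\mathcal Y,\ \kappa\tau(z)\ne j,\ \kappa\tau(c)\ne j\},\\
\mathcal E_3&=\{Y\in\mathcal Y,\ \kappa\tau(z)\ne j,\ \kappa\tau(c)=j\}.
\end{aligned}$$

On $\mathcal E_3$, apply the injection $(\tau,z)\mapsto(\tau^{cz},z)$. Before the interchange, $c$ and $z$ lie in different external pairs. After it, $z$ has a partner of colour $j$ and is still open. Only $Y_i$ can change, so the conditioning is respected, and the new value of $Y^c$ is the old value of $Y$. The contribution of $\mathcal E_3$ is therefore at most the expectation of $\delta(Y^c)$ over

$$\mathcal E_4=\{Y^c\in\mathcal Y,\ \kappa\tau(z)=j,\ \kappa\tau(c)\ne j\}.$$

The events $\mathcal E_1,\mathcal E_2,\mathcal E_4$ are pairwise disjoint; for $\mathcal E_1$ and $\mathcal E_4$, note that $Y^c=Y$ on $\mathcal E_1$. All three lie in $\{\kappa\tau(c)\ne j\}$. Hence (6) gives (9). ∎

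#### 3.5.2 Comparing the colours

In the undirected case, let $s_\ell$ be the number of open half-edges of colour $\ell$ when $Y=y$.

**Lemma 4.** *In the undirected case, if $1\le s_\ell\le s_{\ell'}$ and $k\notin\{\ell,\ell'\}$, then $\rho_y(\ell,k)\le\rho_y(\ell',k)$.*

*Proof.* We may assume that $\ell\ne\ell'$ and $s_k\ge1$. Let $M(s)$ count the matchings with colour class sizes $s$ and no internal pair. Then

$$\rho_y(\ell,k)=s_kM(s-e_k-e_\ell)/M(s).$$

Suppose that the colours $\ell$ and $\ell'$ have sizes $\alpha$ and $\beta$. Classifying by the number $t$ of pairs between them gives

$$M=\sum_t\binom\alpha t\binom\beta t\,t!\,W_t.$$

Here $W_t$ counts the matchings with no internal pair after the remaining $\alpha+\beta-2t$ half-edges of these two colours are merged into one colour. It depends on $\alpha$ and $\beta$ only through their sum. The lemma now follows from

$$\binom{s_\ell-1}{t}\binom{s_{\ell'}}{t}\le\binom{s_\ell}{t}\binom{s_{\ell'}-1}{t},$$

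which for $t\le s_\ell$ is the inequality $1-t/s_\ell\le1-t/s_{\ell'}$. ∎

**Lemma 5.** *We have $R_j\le Kn_j\Delta_j$. In the undirected case $K=2$. In the directed case $K=\min\{3,q-1\}$, where $q$ is the number of colours in $B$.*

*Proof.* By Lemma 2, it suffices to show that $\mathbb E'[\delta(Y)h(Y)]\le K\,\mathbb E'w$. If $O$ is empty, then $h(y)\le\gamma_y$ by (8), and Lemma 3 applies. So assume that $O$ is nonempty.

*Undirected case.* Let $\lambda\in O$ have the fewest open half-edges. This choice does not depend on $Y_i$. For a given $y$, let $L\ne j$ be a colour with the most open half-edges. Lemma 4 with $k=j$ gives

$$\pi_y(\ell)\le\pi_y(\lambda)\quad\text{for all }\ell\in O\cup\{L\}.$$

By (7) and Lemma 4,

$$\sum_{k\in\mathcal K\setminus\{L\}}h_k(y)\le\sum_{k\ne j,L}\rho_y(L,k)=\pi_y(L)\le\pi_y(\lambda).$$

The remaining term $h_L(y)$, if present, is at most $\gamma_y$ when $\ell_L=i$, and at most $\pi_y(\lambda)$ otherwise. Thus $h(y)\le2\max\{\gamma_y,\pi_y(\lambda)\}$, and (9) gives the result.

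*Directed case.* By (7), (8) and Lemma 3, each single term satisfies $\mathbb E'[\delta(Y)h_k(Y)]\le\mathbb E'w$. This gives the constant $q-1$. For the constant $3$, fix any $\lambda\in O$. By Lemma 3, it is enough to prove

$$\sum_{k\in\mathcal K\setminus\{\lambda\}}h_k(y)\le2\pi_y(\lambda). \tag{10}$$

Condition on the internal pairs. For each open colour $\ell$, fix an open half-edge $z_\ell\in A$ of that colour, and put $z=z_\lambda$. For $k\in\mathcal K\setminus\{\lambda\}$ with $\ell_k$ open, let $\mathcal F_k$ be the event $\kappa\tau(z_{\ell_k})=k$. Its probability is $\rho_y(\ell_k,k)\ge h_k(y)$. We split it into two parts.

The events $\mathcal F_k\cap\{\kappa\tau(z)=\ell_k\}$ are disjoint, because on them $\tau$ determines first $\ell_k$ and then $k$. They lie in $\{\kappa\tau(z)\ne j\}$, so their total probability is at most $\pi_y(\lambda)$.

On $\mathcal F_k\cap\{\kappa\tau(z)\ne\ell_k\}$, interchanging $z$ and $z_{\ell_k}$ creates no internal pair and gives $z$ a partner of colour $k$. This part therefore has probability at most $\rho_y(\lambda,k)$. These bounds sum to at most $\pi_y(\lambda)$, which proves (10). ∎

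### 3.6 The association theorem

**Theorem 1.** *In the undirected or directed configuration model with any degree sequence, the internal edge counts of pairwise disjoint communities are associated.*

*Proof.* By Lemma 1, we must show that $\langle F,\tilde F\rangle\ge0$. Apply the construction of Section 3.4 to $g$, with the roles of $A$ and $B$ exchanged:

$$v(a)=\max\{\tilde F(a,b):\kappa(b)\ne\kappa(a)\},\qquad Q(a,b)=v(a)-\tilde F(a,b).$$

Both $P$ and $Q$ are nonnegative on external pairs. On internal pairs of colour $j$ they equal $-\Delta_j$ and $-\tilde\Delta_j$, where $\Delta_j,\tilde\Delta_j\ge0$ by Lemma 2. So every product $P(a,b)Q(a,b)$ is nonnegative. Put $\bar u=\sum_{b\in B}u(b)$ and $\bar v=\sum_{a\in A}v(a)$.

*Directed case.* By (4),

$$\langle F,\tilde F\rangle=\sum_{a,b}P(a,b)Q(a,b)-\bar u\bar v. \tag{11}$$

By (4) and (5), $\bar u=R_j-n_j\Delta_j$ for every colour $j$ in $A$. If some colour occurs in $A$ but not in $B$, then $\bar u=0$ by Lemma 2. If some colour occurs in $B$ but not in $A$, then $\bar v=0$. In either case (11) is nonnegative.

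Otherwise the same $q\ge2$ colours occur on both sides. Let colour $j$ have $\alpha_j$ half-edges in $A$ and $\beta_j$ in $B$. Lemma 5 gives

$$|\bar u|\le\eta\beta_j\Delta_j,\qquad|\bar v|\le\eta\alpha_j\tilde\Delta_j\qquad\text{for every }j,$$

where $\eta=1$ for $q\le3$ and $\eta=2$ for $q\ge4$. Keeping only the internal pairs, we get

$$\sum_{a,b}P(a,b)Q(a,b)\ge\sum_j\alpha_j\beta_j\Delta_j\tilde\Delta_j\ge\frac q{\eta^2}|\bar u\bar v|\ge\bar u\bar v.$$

*Undirected case.* Put $J=\sum_au(a)v(a)$. Using (4) and the symmetry of $F$ and $\tilde F$, we obtain

$$\begin{aligned}
I_1&:=\sum_{a\ne b}P(a,b)Q(a,b)=\langle F,\tilde F\rangle+\bar u\bar v-J,\\
I_2&:=\sum_{a\ne b}P(a,b)Q(b,a)=\langle F,\tilde F\rangle+(D-1)J,\\
I_3&:=\sum_a(\bar u-u(a))(\bar v-v(a))=(D-2)\bar u\bar v+J.
\end{aligned}$$

Eliminating $\bar u\bar v$ and $J$ gives

$$(D-1)\langle F,\tilde F\rangle=(D-2)I_1+I_2-I_3. \tag{12}$$

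Let $D_j=n_j+1$ be the number of half-edges of colour $j$. All terms of $I_1$ and $I_2$ are nonnegative, so each of these sums is at least $\sum_jD_jn_j\Delta_j\tilde\Delta_j$.

For $a$ of colour $j$, (4) and (5) give $\bar u-u(a)=R_j-n_j\Delta_j$. By Lemmas 2 and 5, its absolute value is at most $n_j\Delta_j$. Likewise $|\bar v-v(a)|\le n_j\tilde\Delta_j$. Hence $I_3\le\sum_jD_jn_j^2\Delta_j\tilde\Delta_j$, and (12) yields

$$(D-1)\langle F,\tilde F\rangle\ge\sum_jD_jn_j(D-D_j)\Delta_j\tilde\Delta_j\ge0.\qquad∎$$

**Remark.** The theorem of [2] needs nothing from Section 3.5. Consider directed instances with at most one half-edge of each colour on each side. This class is preserved by the induction in Lemma 1. If some colour occurs on one side only, (11) finishes the argument as above.

Otherwise, given $Y$, the matching $\tau$ is a uniform derangement of its $s$ open colours. So $h\le s/(s-1)\le2$, with $h=0$ if $s=0$. Also $\tau(c)$ never has colour $j$, so $\Delta_j\ge\mathbb E\delta(Y)$. Lemma 2 now gives $|\bar u|\le\Delta_j$, and similarly $|\bar v|\le\tilde\Delta_j$. A single internal pair therefore makes (11) nonnegative.

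### 3.7 Planted communities

For positive parameters $\theta=(\theta_1,\dots,\theta_r)$, let $\Pr_\theta$ give each matching a probability proportional to $\prod_j\theta_j^{X_j}$. This is a planted partition model with fixed degrees. The null model is $\theta=(1,\dots,1)$, and $\theta_j>1$ favours edges inside $S_j$.

**Theorem 2.** *If every $\theta_j\ge1$, then $X$ is associated under $\Pr_\theta$, in both the undirected and directed cases. For increasing $f$, the mean $\mathbb E_\theta f(X)$ is nondecreasing in each $\theta_j$ on $[1,\infty)^r$.*

*Proof.* Given $\sigma$, mark each internal pair of colour $j$ independently with probability $1-1/\theta_j$. Let $\Gamma$ be the set of marked pairs and $N$ its count vector. The probability of $(\sigma,\Gamma)$ is proportional to $\prod_j(\theta_j-1)^{N_j}$. So, given $\Gamma$, the rest of $\sigma$ is uniform, and Theorem 1 gives $\operatorname{Cov}(f,g\mid\Gamma)\ge0$.

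The conditional mean $\mathbb E[f\mid\Gamma]$ depends only on $N$. We claim that it is increasing in $N$. Let $a'b'$ be an internal pair disjoint from the pairs of $\Gamma$. Take $\sigma$ uniform among the matchings containing $\Gamma$, and put $a=\sigma(b')$. Then $\sigma^{aa'}$ is uniform among the matchings containing both $\Gamma$ and $a'b'$. If $a\ne a'$, the interchange replaces two pairs $ab',a'd$ by $a'b',ad$. If $a$ or $d$ has the colour of $a'$, the counts are unchanged. Otherwise both old pairs were external. So no count decreases, which proves the claim.

The law of $N$ is supported on a box and has the form

$$\Pr(N=k)\propto\Phi\Big(m-\sum_jk_j\Big)\prod_j(\theta_j-1)^{k_j}C_j(k_j).$$

Here $C_j(k_j)$ counts the sets of $k_j$ disjoint internal pairs of colour $j$. The factor $\Phi(t)$ is $(2t-1)!!$ in the undirected case and $t!$ in the directed case, with $\Phi(0)=1$. Since $\Phi$ is log-convex, this law satisfies (3). By the FKG inequality, $\mathbb E[f\mid\Gamma]$ and $\mathbb E[g\mid\Gamma]$ have nonnegative covariance. Adding the two contributions proves association.

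The last statement follows from $\theta_j\,\partial\,\mathbb E_\theta f/\partial\theta_j=\operatorname{Cov}_\theta(f,X_j)\ge0$. ∎

### 3.8 Consequences for significance tests

The exact $p$-value of $S_j$ is a nonincreasing function of $X_j$. The same holds for the bound (1) truncated at $1$. Indeed, (1) equals $1$ at $k=0$, and the ratio of its values at $k+1$ and $k$ is

$$\frac{(D_S-2k)(D_S-2k-1)}{2(k+1)(2m-2k-1)},$$

which decreases in $k$. So both kinds of $p$-values are associated.

Call a test *monotone* if the indicator of rejection is an increasing function of $X$. Examples are the test of one community, Fisher's or Simes's combination of the $p$-values, the Benjamini–Hochberg decision on a given community, and the test that rejects when the modularity of the partition is large.

**Corollary 1.** *Let $\theta\in[1,\infty)^r$.*

1. *The power of every monotone test is nondecreasing in each $\theta_j$. In particular, it is at least the rejection probability under the null model.*
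2. *Suppose that $n$ monotone tests reject with probabilities $\alpha_1,\dots,\alpha_n$. Then all of them reject with probability at least $\prod_t\alpha_t$, and none rejects with probability at least $\prod_t(1-\alpha_t)$.*
3. *Conditioning on rejection by a monotone test, when this has positive probability, makes the vector of $p$-values stochastically smaller.*

*Proof.* Part 1 is Theorem 2 applied to the rejection indicator. Intersections of increasing events are increasing, and likewise for decreasing events, so part 2 follows by repeated use of (2). Part 3 is (2) with $g$ the rejection indicator. ∎

By part 2, running each of $n$ monotone tests at Šidák's level $1-(1-\alpha)^{1/n}$ [17] keeps the probability of any rejection under the null model at most $\alpha$. The tests may share communities, and they may mix partition scores with single-community scores.

## 4 Exact Examples

### 4.1 Other random graph models

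Take three nodes of degree 2, each forming its own community. There are five multigraphs: a triangle, three graphs with one loop and a double edge, and the graph with three loops. Let $f=\max\{X_1,X_2\}$ and $g=X_3$. Table 1 lists the weights of the five graphs under three models.

**Table 1.** Unnormalized weights of the values of $X$, and the resulting covariance.

| Model | 000 | 100 | 010 | 001 | 111 | $\operatorname{Cov}(f,g)$ |
|---|---|---|---|---|---|---|
| Configuration model | 8 | 2 | 2 | 2 | 1 | $0$ |
| Planted, $\theta=(t,1,1)$ | 8 | $2t$ | 2 | 2 | $t$ | $4(t-1)/(3t+12)^2$ |
| Uniform on distinct multigraphs | 1 | 1 | 1 | 1 | 1 | $-1/25$ |

We make four observations.

(1) Equality in Theorem 1 can hold for nonconstant $f$ and $g$.

(2) The threshold $1$ in Theorem 2 is sharp, since the covariance is negative for every $t<1$.

(3) He et al. also consider the uniform law on distinct multigraphs [1, Section 3.3]. Association fails for that law. The two null models already differ for one community: here $\Pr(X_3=1)=2/5$ for distinct multigraphs, while the configuration probability and the bound (1) both equal $1/5$.

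(4) Association also fails for uniform simple graphs. The degree sequence $(2,1,1,1,1)$ has six simple realizations, and each has exactly one edge between two leaves. Split the leaves into two communities of size two. Each contains an edge with probability $1/6$, and they never both do, so the covariance is $-1/36$.

### 4.2 Overlapping communities

Two subsets $S,T$ of the node set $V$ *cross* if $S\cap T$, $S\setminus T$, $T\setminus S$ and $V\setminus(S\cup T)$ are all nonempty. Write $X_S$ for the number of edges inside $S$.

**Theorem 3.** *In the undirected configuration model, $(X_S,X_T)$ is associated for every degree sequence on $V$ if and only if $S$ and $T$ do not cross.*

*Proof.* We have $X_{V\setminus S}=X_S+m-D_S$, so replacing a set by its complement does not affect association. If $S$ and $T$ do not cross, such replacements make them disjoint, and Theorem 1 applies.

If they cross, choose positive degrees that give each of the four parts the same total degree $n$. Then $\mathbb EX_S=\mathbb EX_T=n(2n-1)/(4n-1)$. Separating equal pairs of half-edges from disjoint ones gives

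$$\begin{aligned}
\mathbb E[X_SX_T]&=\frac{\binom n2}{4n-1}+\frac{\binom n2\binom{2n}2+n^2\binom{2n-1}2+\binom n2\binom{2n-2}2}{(4n-1)(4n-3)}\\
&=\frac{2n^2(n-1)(2n-1)}{(4n-1)(4n-3)}.
\end{aligned}$$

Therefore

$$\operatorname{Cov}(X_S,X_T)=-\frac{n^2(2n-1)}{(4n-1)^2(4n-3)}<0.\qquad∎$$

## 5 Conclusion

We have shown that the $p$-values of disjoint communities are associated under the configuration model and under all of its assortative planted versions, for every degree sequence. The proof reveals one random edge and shifts the two conditional means until their signs agree. It also extends the Fishburn–Doyle–Shepp theorem to the diagonal of a contingency table with arbitrary margins.

The results concern communities specified in advance, and they do not correct for a search over the observed edges. We leave open whether association holds for every hierarchy of communities, that is, for every family in which no two members cross. By Theorem 3, no larger class of families can have this property for all degree sequences.

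## References

[1] Z. He, H. Liang, Z. Chen, C. Zhao, and Y. Liu, "Detecting statistically significant communities," arXiv:1806.05602, 2018.

[2] P. C. Fishburn, P. G. Doyle, and L. A. Shepp, "The match set of a random permutation has the FKG property," *Ann. Probab.*, vol. 16, no. 3, pp. 1194–1214, 1988.

[3] A. Lancichinetti, F. Radicchi, J. J. Ramasco, and S. Fortunato, "Finding statistically significant communities in networks," *PLoS ONE*, vol. 6, e18961, 2011.

[4] J. D. Wilson, S. Wang, P. J. Mucha, S. Bhamidi, and A. B. Nobel, "A testing based extraction algorithm for identifying significant communities in networks," *Ann. Appl. Stat.*, vol. 8, pp. 1853–1891, 2014.

[5] F. Radicchi, A. Lancichinetti, and J. J. Ramasco, "Combinatorial approach to modularity," *Phys. Rev. E*, vol. 82, 026102, 2010.

[6] M. Signorelli and L. Cutillo, "On community structure validation in real networks," arXiv:1710.06611, 2017.

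[7] J. D. Esary, F. Proschan, and D. W. Walkup, "Association of random variables, with applications," *Ann. Math. Statist.*, vol. 38, pp. 1466–1474, 1967.

[8] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, vol. 56, pp. 13–20, 1960.

[9] C. M. Fortuin, P. W. Kasteleyn, and J. Ginibre, "Correlation inequalities on some partially ordered sets," *Comm. Math. Phys.*, vol. 22, pp. 89–103, 1971.

[10] R. M. Burton and A. R. Dabrowski, "Positive dependence of exchangeable sequences," *Canad. J. Math.*, vol. 44, no. 4, pp. 774–783, 1992.

[11] J. Kahn, "A note on positive association," arXiv:2210.08653, 2022.

[12] J. R. Johnson, I. Leader, and E. Long, "Correlation for permutations," arXiv:1909.03770, 2019.

[13] D. Stark, "Poisson approximations of the number of fixed points in random multiset permutations," arXiv:2608.00710, 2026.

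[14] F. Gonçalves, "A component-wise inequality for permutation matches," arXiv:2609.31979, 2026.

[15] R. G. Edwards and A. D. Sokal, "Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm," *Phys. Rev. D*, vol. 38, pp. 2009–2012, 1988.

[16] M. D. Perlman and I. Olkin, "Unbiasedness of invariant tests for MANOVA and other multivariate problems," *Ann. Statist.*, vol. 8, pp. 1326–1341, 1980.

[17] Z. Šidák, "Rectangular confidence regions for the means of multivariate normal distributions," *J. Amer. Statist. Assoc.*, vol. 62, pp. 626–633, 1967.
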